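# Fair Classification in Random Majority Opinion Diffusion: Extremal Graphs and Optimal Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Let every node of a connected graph be blue with probability $p\ge 1/2$ and white with probability $q=1-p$, independently. The nodes then repeatedly and simultaneously adopt the majority color of their neighbors. A tied node stays as it is in the Majority Model (MM) and tosses a fair coin in the Random Majority Model (RMM). Zehmakan (AAMAS 2023) showed that the expected final fraction of blue nodes in RMM on a cycle is exactly $p$. He called a final fraction close to $p$ *fair classification* and asked which graphs exhibit it.

We prove that the expected final fraction in RMM always lies in $[p,1]$, and that for $1/2<p<1$ it equals $p$ only on paths and cycles. Our main result is that, for general graphs, no efficient algorithm narrows this interval unless P = NP. For every fixed $p\in(1/2,1)$ and small $\epsilon>0$, it is both NP-hard and coNP-hard to distinguish graphs where the fraction is at most $p+\epsilon$ from graphs where it is at least $1-\epsilon$. Hence fair classification in RMM has no efficiently verifiable characterization unless NP = coNP. The hard graphs have unbounded degrees.

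For MM, we show that the largest expected final fraction of white nodes, over connected graphs with at least three nodes, is $q/2+\mathcal O(q^2)$. Thus, such graphs cannot be fair in MM when the minority is small.

## 1 Introduction

When the members of a community imitate their contacts, a minority opinion tends to lose ground. How much it loses depends on the network. On a good expander, a clear initial majority takes over everything, which is known as perfect classification. On a cycle with random tie-breaking, the minority loses nothing in expectation.

The latter fact is due to Zehmakan [17], who computed the expected final number of blue nodes on cycles for two tie-breaking rules. He attributed the scarcity of such results to the difficulty of the problem, and he closed by asking for necessary and sufficient conditions for fair classification. We study how far his results can be extended, through three questions:

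1. How small can the expected final share of the majority be, and which graphs attain the minimum?
2. How accurately can this share be computed on a general graph?
3. Can the fair graphs be characterized?

**Roadmap.** The remainder of this section gives definitions, our results, and earlier work. Section 2 treats question (1), and Section 3 treats questions (2) and (3). Two proofs are deferred to the appendix.

### 1.1 Preliminaries

**Graph Definitions.** The process runs on a simple connected undirected graph $G$ with $n\ge2$ nodes. We write $N(v)$ for the neighborhood of $v$ and $d(v)$ for its degree. To *join* two node sets is to add all edges between them.

**Models.** We identify blue with $+1$ and white with $-1$, and $\mathcal C_t$ denotes the coloring in round $t$. The color $\mathcal C_{t+1}(v)$ is the sign of $\sum_{u\in N(v)}\mathcal C_t(u)$ if this sum is nonzero. Otherwise, it is $\mathcal C_t(v)$ in MM and a uniformly random color in RMM. A set is blue (white) if all its nodes are.

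In RMM, we give each node an independent fair *coin* for each round, which it consults only in a tie. Once the coins are fixed, the update is monotone: turning nodes blue in one round cannot turn any node white in the next.

**Final Density.** In a *$p$-random coloring*, each node is independently blue with probability (w.p.) $p$. We always write $q:=1-p$, and by symmetry we assume $p\ge1/2$. Let $b_t$ and $w_t$ count the blue and white nodes in round $t$, starting from a $p$-random coloring. The *final density* is
$$\rho_G(p):=\lim_{T\to\infty}\frac1T\sum_{t<T}\frac{\mathbb E[b_t]}{n}.$$
Averaging over time accounts for oscillations, and the limit exists for every finite Markov chain. The symbol $\rho_G$ refers to RMM, and $\rho_G^{\rm MM}$ refers to MM. We formalize the two notions of classification from [17] as follows:

- $G$ is *$\epsilon$-fair* if $|\rho_G(p)-p|\le\epsilon$ for all $p\in[1/2,1]$.
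- $G$ is *$\epsilon$-perfect* if $\rho_G(p)\ge1-\epsilon$ for all $p\in[1/2+\epsilon,1]$.

The second notion does not demand exact unanimity. For $\epsilon<1/6$, no graph has both properties.

**Pathwidth and Node Searching.** Our reduction starts from auxiliary graphs $H$, whose nodes we call *vertices*. A *path decomposition* of $H$ is a sequence of vertex sets, called bags, such that every edge lies within a bag and the bags containing any given vertex are consecutive. The *pathwidth* $\mathrm{pw}(H)$ is the least possible size of the largest bag, minus one. Deciding whether $\mathrm{pw}(H)\le k$, given $H$ and $k$, is NP-complete [1].

In *node searching*, all edges are contaminated at first. A move places a searcher on a vertex or removes one. An edge becomes clear when both its ends are occupied. It is recontaminated if a path with no occupied vertex links one of its ends to an end of a contaminated edge.

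**Theorem 1.1 ([6, 7]).** *If $H$ has an edge, the minimum number of searchers needed to make all edges clear simultaneously is $\mathrm{pw}(H)+1$.*

**Probabilistic Tools.** By Hoeffding's inequality, the average of $s$ independent $\{0,1\}$-variables deviates from its mean by $\delta$ or more in a given direction w.p. at most $\exp(-2\delta^2s)$.

We also use the commute time identity [8, Chapter 10]. Let $Q$ be a finite irreducible chain, and let $\pi$ be a positive weight function such that $\pi(a)Q(a,b)$ is symmetric in $a,b$. Take these products as conductances. Then the expected time to go from one state to another and back is $\sum_a\pi(a)$ times their effective resistance.

### 1.2 Our Contribution

**Contribution 1: Minimum Final Density.** We prove that $\rho_G(p)\ge p$ on every graph, so the cycle analyzed in [17] is extremal. Equality at a single $p\in(1/2,1)$ forces $G$ to be a path or a cycle (Theorem 2.2). This settles exact fairness in RMM.

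For MM, we prove that $1-\rho_G^{\rm MM}(p)\le q/2+1400q^2$ whenever $n\ge3$ (Theorem 2.3). As $q\to0$, this halves the bound $q$ of Mossel, Neeman and Tamuz [14]. Stars show that the coefficient $1/2$ is optimal.

**Contribution 2: Hardness of Fair Classification.** We prove that distinguishing $\epsilon$-fair from $\epsilon$-perfect graphs in RMM is NP-hard and coNP-hard, for every fixed $\epsilon\in(0,1/6)$ (Theorem 3.1 and Corollary 3.5). This gap is the largest possible. For fixed $p\in(1/2,1)$, the constant answer $(1+p)/2$ approximates $\rho_G(p)$ with additive error at most $q/2$, and achieving any smaller constant error is NP-hard.

The tie-breaking rule is responsible for this hardness. MM becomes periodic, with period at most two, within $\mathcal O(n^2)$ rounds [5, 16]. Thus, $\rho^{\rm MM}_G(p)$ can be estimated to any constant additive accuracy in randomized polynomial time by simulation.

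**Contribution 3: Proof Techniques.** We show that ties alone can make RMM play a random node search on a graph $H$, whose duration reveals $\mathrm{pw}(H)$. We also build a graph that turns a $p$-random coloring into precisely timed signals. It produces white signals with probability almost $q$, which is the most that any graph allows.

### 1.3 Related Work

**Random Initial Coloring.** The closest works are [17] and [14]. The latter proves $\mathbb E[b_t]\ge pn$ for deterministic monotone rules that treat the colors symmetrically, including MM. Our Lemma 2.1 is that known inequality together with its equality case. Its proof goes back to Moore and Shannon [13]. Graphs on which a minority wins in MM with probability bounded away from zero appear in [14] and follow from Berger's winning sets of constant size [3]. Like Berger, we use nodes whose color is returned to them by their neighbors every second round.

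**Complexity of Prediction.** Moore [12] proved that predicting deterministic majority dynamics is P-complete on lattices of dimension at least three. He proved the same for deciding whether a spin can flip with positive probability in zero-temperature Ising dynamics. Montealegre and Ríos-Wilson [11] recently extended the first result to dimension two. On directed graphs, convergence is PSPACE-complete [4]. The complexity of computing probabilities in bootstrap percolation, where color changes are irreversible, is studied in [2]. These works concern a prescribed initial configuration, whereas our input is only a graph.

**Barriers.** It is known that the barrier between two configurations can be hard to compute. Middleton [10] showed this for interfaces in disordered magnets, and Lokshtanov and Mouawad [9] did so for independent set reconfiguration, using a searching game. We build on this idea. Since RMM has no thermal noise with which to cross a barrier, we make progress wait until many tied nodes pick the same color. This device comes from the exponential stabilization example in [17].

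## 2 Minimum Final Density

A function $f:\{\pm1\}^n\to\{\pm1\}$ is *odd* if $f(-x)=-f(x)$. The following lemma is proven in Section A.1 for completeness.

**Lemma 2.1.** *Let $f$ be monotone and odd, and let $x$ be $p$-random with $1/2<p<1$. Then $\mathbb P[f(x)=1]\ge p$, with equality only if $f(x)=x_u$ for some fixed $u$.*

### 2.1 Final Density in RMM

Clearly $\rho_G(1/2)=1/2$ and $\rho_G(1)=1$.

**Theorem 2.2.** *For $1/2<p<1$, we have $\rho_G(p)\ge p$. Equality holds if and only if $G$ is a path or a cycle.*

*Proof.* Let every node pick a uniformly random neighbor in every round and copy that neighbor in a tie. This is RMM, because exactly half of the neighbors of a tied node are blue. Given all picks, each update is monotone and odd, so $\mathcal C_t(v)$ is a monotone odd function of $\mathcal C_0$. There are finitely many such functions, so their convex hull is closed. It therefore contains
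$$h(x):=\lim_{T\to\infty}\frac1{Tn}\sum_{t<T}\sum_v\mathbb E[\mathcal C_t(v)\mid\mathcal C_0=x].$$
Lemma 2.1 gives $2\rho_G(p)-1=\mathbb E[h(\mathcal C_0)]\ge2p-1$.

Suppose that equality holds. Then $h(x)=\sum_u\alpha_ux_u$ with $\alpha_u\ge0$ and $\sum_u\alpha_u=1$. By its definition, $h$ satisfies $h(x)=\mathbb E[h(\mathcal C_1)\mid\mathcal C_0=x]$. Apply this to the coloring whose only white node is $u$. A neighbor $v$ of $u$ with $d(v)\le2$ becomes white w.p. $1/d(v)$, and all other nodes become blue. Hence
$$\alpha_u=\sum_{v\in N(u),\ d(v)\le2}\frac{\alpha_v}{d(v)}.\tag{1}$$
Summing over $u$ gives $\sum_{d(v)\le2}\alpha_v=1$, so every node in the support of $\alpha$ has degree at most two. By (1), the neighbors of such a node are also in the support. Since $G$ is connected, it is a path or a cycle.

Conversely, on a path or a cycle every node always receives the color of the neighbor it picked. Thus, every node is blue w.p. $p$ in every round. ∎

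### 2.2 Final Density in MM

On long cycles, the final white density in MM is about $2q^2$ for small $q$ [17]. Other graphs preserve more of a small minority, but only about half of it.

**Theorem 2.3.** *If $n\ge3$, then $1-\rho^{\rm MM}_G(p)\le q/2+1400q^2$. On a star, $1-\rho^{\rm MM}_G(p)\ge q/2$.*

*Proof Sketch.* A non-leaf is white in round 1 w.p. $\mathcal O(q^2)$. Contributions of order $q$ therefore come only from initially white nodes with many leaves. Such a node can stay white in even rounds and make its neighbors white in odd rounds. An edge count bounds the expected size of all further spreading by $\mathcal O(q^2n)$. The full proof is in Section A.2. ∎

Taking $q=10^{-4}$ shows that no graph with $n\ge3$ is $10^{-5}$-fair in MM.

## 3 Hardness of Fair Classification

Throughout this section the model is RMM. The graphs $H,H_1,H_2$ have at least one edge and no isolated vertices.

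**Theorem 3.1.** *Given $H_1$, $H_2$ and $\epsilon$ with $1/\epsilon\in\mathbb N$, one can construct a connected graph $G$, in time polynomial in $1/\epsilon$ and the sizes of $H_1,H_2$, such that:*

- *if $\mathrm{pw}(H_1)\le\mathrm{pw}(H_2)$, then $G$ is $\epsilon$-fair;*
- *if $\mathrm{pw}(H_1)>\mathrm{pw}(H_2)$, then $G$ is $\epsilon$-perfect.*

The graph $G$ runs a race in which white searches $H_1$ while blue searches $H_2$. The winner takes a long path that contains almost all nodes. We first build the gadget that performs a search, then a controller that starts the race, and finally combine them.

### 3.1 The Search Gadget

Let $H$ have edge set $E$, and set $m:=|E|$ and $k:=\mathrm{pw}(H)+1$. Note that $k\le|V(H)|\le2m$. For $S\subseteq E$, let $\partial S$ be the set of vertices incident to both $S$ and $E\setminus S$. For a vertex set $O$, let $E(O)$ be the set of edges with both ends in $O$.

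Fix an integer $\beta\ge1$ and let $\theta:=2^{-\beta}$. The *search chain* $Q$ moves from a state $S\subseteq E$ as follows. Every vertex in $\partial S$ is *open*, and every other vertex is open independently w.p. $\theta$. Each edge with two open ends belongs to the new state independently w.p. $1/2$. All other edges keep their status.

**Lemma 3.2.** *Let $\tau$ be the time the search chain needs to reach $E$ from $\emptyset$. For every $J\ge0$,*
$$\mathbb P[\tau\le J]\le J\,2^{3m-\beta k}\qquad\text{and}\qquad\mathbb E[\tau]\le2^{5m+\beta k}.$$

*Proof.* The chain is irreducible because all vertices can be open at once. For $\pi(S):=\theta^{|\partial S|}$, we have
$$\pi(S)Q(S,S')=\sum_O\theta^{|O|}(1-\theta)^{|V(H)|-|O|}\,2^{-|E(O)|},\tag{2}$$
where $O$ ranges over the sets with $\partial S\subseteq O$ and $S\triangle S'\subseteq E(O)$. No edge at a vertex outside $O$ changes its status, so these conditions imply $\partial S'\subseteq O$. Hence (2) is symmetric in $S$ and $S'$.

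Since $\pi(\emptyset)=1$, reversibility gives $Q^j(\emptyset,S)=\pi(S)Q^j(S,\emptyset)\le\pi(S)$. Thus, a given step starts from $S$ and has open set $O$ w.p. at most $\theta^{|O|}$. There are at most $2^{3m}$ pairs $(S,O)$, so a given step opens $k$ or more vertices w.p. at most $2^{3m}\theta^k$.

We claim that such a step is needed to reach $E$. Consider a trajectory $\emptyset=S_0,\dots,S_r=E$ with open sets $O_1,\dots,O_r$, and put $O_0:=\emptyset$. In stage $j$ of a node search, remove the searchers from $O_{j-1}\setminus O_j$ and then occupy all of $O_j$. The set $\partial S_{j-1}\subseteq O_{j-1}\cap O_j$ stays occupied throughout this stage. So if the edges of $S_{j-1}$ were clear, they remain clear. At the end of the stage, the edges of $E(O_j)$ are clear too, and hence so are those of $S_j$. By induction the search succeeds, and Theorem 1.1 gives $\max_j|O_j|\ge k$. A union bound over the steps proves the first inequality.

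For the second inequality, take a path decomposition with bags $X_1,\dots,X_r$ of size at most $k$. Put $E_0:=\emptyset$ and $E_j:=E(X_1)\cup\dots\cup E(X_j)$. A vertex of $\partial E_{j-1}$ lies in a bag of index less than $j$ and in a bag of index at least $j$, so it lies in $X_j$. The term $O=X_j$ of (2) therefore gives
$$\pi(E_{j-1})Q(E_{j-1},E_j)\ge\theta^k2^{-3m}.$$
The distinct sets $E_j$ form a path of at most $m$ transitions from $\emptyset$ to $E$. Hence the effective resistance between these states is at most $m2^{3m}\theta^{-k}$. As $\sum_S\pi(S)\le2^m$, the commute time identity yields $\mathbb E[\tau]\le m2^{4m}\theta^{-k}\le2^{5m+\beta k}$. ∎

We now implement this chain in RMM. The *search gadget* for $(H,\beta)$ has a *home* color, and we call the other color *away*. Its nodes are:

- one *edge node* for each edge of $H$;
- for each vertex $x$ of $H$, $\beta$ *home guards* and $\beta$ *away guards*, all joined to the nodes of the edges at $x$;
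- two *flags*, joined to all edge nodes.

Each of these nodes also has neighbors outside the gadget, called its *ports*. Every port has a nominal color. For an integer $M\ge0$, the numbers of ports are as follows.

| Node | Home ports | Away ports |
|---|---|---|
| edge node | $M$ | $M+2$ |
| home guard of $x$ | $M+d^H(x)$ | $M$ |
| away guard of $x$ | $M$ | $M+d^H(x)$ |
| flag | $M+m-1$ | $M$ |

Here $d^H(x)$ is the degree of $x$ in $H$. In the *ideal process*, the gadget has the home color in round 0 and follows RMM, while all ports are held at their nominal colors.

**Lemma 3.3.** *Let $0<\eta<1$. W.p. at least $1-4\eta$, both flags in the ideal process have the home color in all rounds $t\le\eta2^{\beta k-3m}$ and the away color in all rounds $t\ge4\eta^{-1}2^{\beta k+5m}$.*

*Proof.* Define the *surplus* of a node as its number of away-colored neighbors minus its number of home-colored neighbors. Let $S_t$ be the set of edges whose nodes have the away color in round $t$. Then $S_0=S_1=\emptyset$. A flag has surplus $2|S_t|-2m+1$ in round $t$. So it takes the away color in round $t+1$ if $S_t=E$, and the home color otherwise.

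Let $x$ be a vertex of degree $d$ with $s$ of its edges in $S_t$. Its home guards have surplus $2s-2d$, and its away guards have surplus $2s$. Let $g_x$ be the number of away-colored guards of $x$ minus the number of home-colored ones in round $t+1$. There are three cases.

- If $0<s<d$, that is, $x\in\partial S_t$, then $g_x=0$.
- If $s=0$, the home guards take the home color and the away guards are tied. Thus $g_x\le0$, with equality w.p. $\theta$.
- If $s=d$, then symmetrically $g_x\ge0$, with equality w.p. $\theta$.

Call $x$ open if $g_x=0$. Suppose that $S_t\ne E$. In round $t+1$, the node of an edge $xy$ has surplus $g_x+g_y$, since the flags cancel its two extra away ports. Both terms are nonnegative if $xy\in S_t$, and both are nonpositive otherwise. So the node tosses its coin if $x$ and $y$ are both open, and otherwise repeats its color from round $t$. If instead $S_t=E$, its surplus is at least four, and $S_{t+2}=E$.

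Thus, each of the sequences $(S_{2j})_j$ and $(S_{2j+1})_j$ is a search chain started at $\emptyset$ and stopped at $E$. Let $\tau_0,\tau_1\ge1$ be their hitting times. The flags have the home color up to round $\min(\tau_0,\tau_1)$, and the away color from round $4\max(\tau_0,\tau_1)$ on. By Lemma 3.2 and Markov's inequality, each $\tau_i$ lies between $\eta2^{\beta k-3m}$ and $\eta^{-1}2^{\beta k+5m}$ w.p. at least $1-2\eta$. ∎

### 3.2 The Controller

The ports need large sets of known colors. A large clique supplies blue, but white is harder to obtain. We need it in every late round and w.p. almost $q$. A node with many leaves preserves its initial color only in even rounds. The controller below copies the color of one such node into a set that holds it in rounds of both parities. It also produces a short white pulse.

**Lemma 3.4.** *Let $R\ge1$ and $1/\eta\ge10$ be integers. In time polynomial in $R$ and $1/\eta$, one can construct a connected graph with disjoint node sets $B,W,P$, each of size at least $R$, with the following property. Attach any further graph by edges between at most $R$ of its nodes and $B\cup W\cup P$, and run RMM from a $p$-random coloring.*

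*(a) If $\eta\le q\le1/2$, then w.p. at least $q-\eta$, the set $W$ is white in all rounds $t\ge15$ and $P$ is white in round 16.*

*(b) If $q\le1/2-\eta$, then w.p. at least $1-\eta$, the set $B$ is blue in all rounds $t\ge1$, $W$ is blue in round 1, and $P$ is blue in all rounds $t\ge18$.*

*Proof.* Let $\kappa:=2\eta^{-16}$ and $\sigma:=R\kappa^2$. We use a distinguished node $u$ and three kinds of components.

**Probes.** A *probe* consists of a *tip* and two middle nodes. Each middle node is adjacent only to $u$ and the tip. The tip has exactly one further neighbor, which is said to *read* the probe.

**Lines.** A *line of length $\ell$* consists of layers $L_1,\dots,L_\ell$ with $|L_j|=\ell+1-j$, where consecutive layers are joined. The layer $L_1$ is also joined to a *source* $L_0$ of $\ell+1$ nodes. The single node of $L_\ell$ is the *tip*. It has one further neighbor, which reads the line. Lines may share their sources but not their layers.

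Every node in $L_j$ has a strict majority of its neighbors in $L_{j-1}$. Consequently:

- (L1) If $L_1$ is white in round 0, the tip is white in round $\ell-1$.
- (L2) If the source has color $c$ in round $t$, the tip has color $c$ in round $t+\ell$.

**Gates.** A *gate* is a node whose neighbors are $s$ *inputs*, exactly $s-s/\kappa$ *controls*, and fewer than $s/\kappa$ other nodes, for some multiple $s$ of $\kappa$. Its degree is less than $2s$. Consequently:

- (G1) If all inputs have color $c$, the gate takes color $c$.
- (G2) If all controls and at least a $1/\kappa$ fraction of the inputs are white, the gate becomes white.

**Construction.** We take the following disjoint sets, with only the edges described.

1. $U$ has $\sigma^5$ nodes. Each reads $\sigma^6$ probes of its own. The node $u$ also has $2\sigma^{11}+1$ leaves, which form a majority of its neighbors.
2. $A_1,\dots,A_\kappa$ have 13 nodes each.
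3. $D$ has $\sigma^4$ gates, divided equally into $D_1,\dots,D_\kappa$. The inputs of a gate in $D_i$ are the tips of $\sigma^5$ lines of its own, of length 12 and with source $A_i$. Its controls lie in $U$.
4. $F$ has $\sigma^3$ gates. Each has input set $D$ and controls in $U$.
5. $F'$ has $\sigma^2$ nodes and is joined to $F$.
6. $W$ is a clique of size $\sigma^2$. It is joined to $F'$ and to $\sigma^2$ nodes of $F$.
7. $B$ is a clique of size $\sigma^4$.
8. $P$ has $\sigma$ gates. The inputs of each are the tips of $\sigma^2$ lines of its own, of length 16 and with source inside $B$. Its controls lie in $W$.

This graph is connected and has polynomial size. After the attachment, the gates in $D$, $F$ and $P$ have at most $\sigma^3$, $2\sigma^2$ and $R$ other neighbors, respectively, so they are indeed gates. Counting neighbors also gives the following facts.

- A node of $U$ becomes white if at least two thirds of the tips it reads are white, since it has at most $\sigma^4+\sigma^3$ other neighbors.
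- If $F$ is white, then $F'$ becomes white.
- If two of $F,F',W$ are white, then $W$ becomes white, since a node of $W$ has at most $2\sigma$ neighbors outside these sets.
- Once $B$ is blue, it stays blue, since each of its nodes has at most $16\sigma^3+R$ neighbors outside $B$.

In each part below, we apply Hoeffding's inequality at most $2\sigma^5$ times, each time to at least $\sigma^2$ variables and with deviation at least $1/\kappa$. The total failure probability is at most $2\sigma^5e^{-2\sigma}\le\eta/2$.

**Part (a).** Call a line *good* if its first layer is white in round 0. This happens w.p. at least $\eta^{16}=2/\kappa$. Call a probe *good* if the coins of both middle nodes show white in one of the rounds $1,3,5,7,9$. This happens w.p. $1-(3/4)^5>3/4$. Moreover, the probability that no $A_i$ is white in round 0 is at most $(1-\eta^{13})^\kappa\le\eta/2$. Hence, w.p. at least $q-\eta$, all of the following hold:

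- $u$ and some $A_i$ are white in round 0;
- for each node of $U$, at least two thirds of its probes are good;
- for each node of $D\cup P$, at least a $1/\kappa$ fraction of its lines are good.

Assume this event. The leaves keep $u$ white in all even rounds. So in an odd round, a middle node is white if its coin shows white or its tip was white in the previous round. The tip of a good probe is therefore white in all even rounds $t\ge10$. Thus, $U$ is white in all odd rounds $t\ge11$.

By (L1) and (G2), all of $D$ is white in round 12. The only neighbors of $A_i$ are the first layers of its lines, so $A_i$ is white in all even rounds. By (L2) and (G1), $D_i$ is white in all odd rounds $t\ge13$.

It follows that $F$ is white in round 13 by (G1), and in all even rounds $t\ge14$ by (G2). Hence $F'$ is white in round 14 and in all odd rounds $t\ge15$. Both sets are white in round 14, and at least one is white in every later round. So $W$ is white from round 15 on. Finally, (L1) and (G2) make $P$ white in round 16.

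**Part (b).** Every node of $B\cup W$ has at least $\sigma^2$ neighbors. So w.p. at least $1-\eta$, all these nodes are blue in round 1. Then $B$ stays blue. By (L2), the tips read by $P$ are blue from round 17 on. By (G1), $P$ is blue from round 18 on. ∎

### 3.3 The Race

*Proof of Theorem 3.1.* Let $m$ be the larger number of edges of $H_1$ and $H_2$. Define
$$\eta:=\frac{\epsilon}{11},\qquad\lambda:=8m+3+\Big\lceil2\log_2\frac1\eta\Big\rceil,\qquad\beta_1:=4m\lambda,\qquad\beta_2:=(4m+1)\lambda.$$

**Construction.** Gadget 1 is the search gadget for $(H_1,\beta_1)$ with home color blue. Gadget 2 is the search gadget for $(H_2,\beta_2)$ with home color white. For both, let $M$ be $\eta^{-3}$ plus the total number of nodes in the two gadgets.

Add the controller with $R:=2M$ and a triangle $Z$. All nominally white ports lie in $W$. The nominally blue ports lie in $B$ for gadget 1 and in $P$ for gadget 2, except that three blue ports of each of the four flags are the nodes of $Z$. No node needs more than $2M$ ports from one set, so this is possible. Finally, let $n_0$ be the number of nodes so far. Add a path with $n_0/\eta$ nodes, called the *tail*, and connect one of its ends to a node of $Z$.

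The resulting graph $G$ is connected and is built in polynomial time. At most $R$ nodes are attached to the controller, so Lemma 3.4 applies.

**Claim 1.** *If $B\cup W$ is blue, gadget 1 is blue in the next round. If $P\cup W$ is white, gadget 2 is white in the next round.* A gadget node has at least $2M-3$ neighbors in the respective set and at most $M$ elsewhere.

**Claim 2.** *Consider the three sets formed by $Z$, the flags of gadget 1, and the flags of gadget 2. If two of them have color $c$, then $Z$ has color $c$ in the next round.* Each node of $Z$ then sees color $c$ on at least four of its at most seven neighbors.

**Claim 3.** *Almost surely, if $Z$ has color $c$ in all sufficiently late rounds, then so does the tail.* Almost surely, there are arbitrarily late runs of $n_0/\eta$ rounds in which all coins of the tail show $c$. If $Z$ has color $c$, the first $j$ nodes of the tail have color $c$ after $j$ rounds of such a run. Once the whole tail has color $c$, it keeps it.

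**Timing.** Let $k_i:=\mathrm{pw}(H_i)+1\le2m$, and put
$$T_i^-:=\eta\,2^{\beta_ik_i-3m},\qquad T_i^+:=4\eta^{-1}2^{\beta_ik_i+5m}.$$
If $k_1\le k_2$, then $\beta_2k_2-\beta_1k_1\ge\lambda$. If $k_1>k_2$, then $\beta_1k_1-\beta_2k_2\ge(4m-k_2)\lambda\ge\lambda$. By the choice of $\lambda$,
$$k_1\le k_2\ \Rightarrow\ T_2^-\ge2T_1^+,\qquad\qquad k_1>k_2\ \Rightarrow\ T_1^-\ge2T_2^+\ge T_2^++16.\tag{3}$$

In each case below, we run the ideal process of each gadget from a fixed round, using the same coins as the real process. By Lemma 3.3, the following event $\mathcal E$ has probability at least $1-8\eta$: for $i=1,2$, the ideal flags of gadget $i$ have the home color until $T_i^-$ rounds have elapsed, and the away color once $T_i^+$ rounds have elapsed. We combine $\mathcal E$ with other events only through union bounds, so no independence is needed.

**Case $k_1\le k_2$.** By Theorem 2.2, it suffices to show $\rho_G(p)\le p+\epsilon$. This is trivial for $q\le\epsilon$, so let $q>\epsilon$. Start both ideal processes in round 17. W.p. at least $q-9\eta$, both $\mathcal E$ and the event of Lemma 3.4(a) occur. Assume that they do.

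By Claim 1, gadget 2 is white in round 17, while the ideal process of gadget 1 starts blue. From then on, all nominally white ports are white. By monotonicity, whenever a node is white in an ideal process, it is also white in the real one.

By (3), all four flags are therefore white in round $17+T_1^+$, and those of gadget 1 stay white forever. By Claims 2 and 3, $Z$ and then the tail become permanently white. The tail contains at least a $1-\eta$ fraction of all nodes, so
$$1-\rho_G(p)\ge(1-\eta)(q-9\eta)\ge q-\epsilon.$$

**Case $k_1>k_2$.** Let $p\ge1/2+\epsilon$. Each flag has degree at least $2M\ge2\eta^{-3}$. By Hoeffding's inequality, all four flags are blue in round 1 w.p. at least $1-4e^{-4/\eta}\ge1-\eta$. Start the ideal process of gadget 1 in round 2 and that of gadget 2 in round 18. W.p. at least $1-10\eta$, the flags are blue in round 1 and both $\mathcal E$ and the event of Lemma 3.4(b) occur. Assume that this happens.

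We prove two statements by induction on $t\ge2$:

- $Z$ is blue in round $t$.
- If a node is blue in round $t$ of an ideal process that has started, then it is blue in the real process.

For $t=2$, both follow from Claims 1 and 2. Suppose that they hold in round $t$.

If $t\le2+T_1^-$, the flags of gadget 1 are blue. Otherwise, $t\ge18+T_2^+$ by (3), and the flags of gadget 2 are blue. In both cases, Claim 2 shows that $Z$ is blue in round $t+1$.

All nominally blue ports of gadget 1 are blue in round $t$, and the same holds for gadget 2 if $t\ge18$. So monotonicity carries the second statement to round $t+1$ for every ideal process already running. It holds vacuously for gadget 2 in round 18, since that ideal process starts white.

Thus, $Z$ stays blue forever. By Claim 3, $\rho_G(p)\ge(1-\eta)(1-10\eta)\ge1-\epsilon$. ∎

**Corollary 3.5.** *Fix $0<\epsilon<1/6$. In RMM on connected graphs:*

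1. *Given a graph that is either $\epsilon$-fair or $\epsilon$-perfect, deciding which is NP-hard and coNP-hard.*
2. *Unless NP = coNP, no graph property in $\mathrm{NP}\cup\mathrm{coNP}$ holds for all $\epsilon$-fair graphs and fails for all $\epsilon$-perfect graphs.*
3. *For fixed $p\in(1/2,1)$ and $0\le c<q/2$, approximating $\rho_G(p)$ within additive error $c$ is NP-hard. The constant answer $(1+p)/2$ has error at most $q/2$.*

*Proof.* Decreasing $\epsilon$ strengthens both properties, so we may assume $1/\epsilon\in\mathbb N$. Let $(H,k)$ be an instance of the pathwidth problem. Without loss of generality, $H$ has no isolated vertices and $1\le k\le|V(H)|$. Recall that the complete graph $K_j$ has pathwidth $j-1$.

Apply Theorem 3.1. For the pair $(H,K_{k+1})$, the graph $G$ is $\epsilon$-fair if $\mathrm{pw}(H)\le k$ and $\epsilon$-perfect otherwise. For the pair $(K_{k+2},H)$, the two outcomes are exchanged. This proves statement 1.

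A property as in statement 2 would be both NP-hard and coNP-hard, so its membership in either class implies NP = coNP.

For statement 3, use the reduction with an $\epsilon\le p-1/2$ such that $2c<q-2\epsilon$. An estimate with error $c$ then separates $\rho_G(p)\le p+\epsilon$ from $\rho_G(p)\ge1-\epsilon$. The last assertion follows from Theorem 2.2. ∎

## 4 Conclusion

In RMM, the identity $\rho_G(p)=p$ extends from cycles to paths and to no other connected graph. Once a small error is allowed, it is NP-hard and coNP-hard even to tell fair graphs from almost perfectly classifying ones. In MM, the final density can be estimated by simulation, and fairness fails for small minorities on every connected graph with at least three nodes.

Our hard instances have nodes of large degree and a long pendant path. They leave open whether the final density in RMM can be approximated on graphs of bounded degree, or on the vertex-transitive graphs proposed in [17]. We also do not know the exact complexity of the approximation problem, in particular whether it is PSPACE-hard. For MM, it remains to find the values of $p$ at which the final density can come arbitrarily close to $p$ on large graphs.

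## A Appendix

### A.1 Proof of Lemma 2.1

Let $g(p):=\mathbb P[f(x)=1]$, and let $I(p)$ be the expected number of coordinates whose flip changes $f(x)$. The Margulis–Russo formula gives $g'=I$, and the Poincaré inequality gives $g(1-g)\le pqI$; see [15, Chapter 8]. The latter is strict unless $f$ is a sum of functions of single coordinates. Such a sum takes only two values only if it depends on one coordinate, in which case monotonicity gives $f(x)=x_u$.

For every other $f$, the function $\log\frac{g}{1-g}-\log\frac pq$ therefore has a positive derivative. It vanishes at $p=1/2$ because $f$ is odd. Hence $g(p)>p$ for $1/2<p<1$. ∎

### A.2 Proof of Theorem 2.3

If the center of a star is initially white, it is white in all even rounds, and the leaves are white in all odd rounds. This proves the statement about stars.

In MM, $\mathcal C_t(v)$ is a monotone odd function of $\mathcal C_0$, so $1-\rho^{\rm MM}_G(p)\le q$ by Lemma 2.1. This gives the upper bound for $q>1/100$. From now on, let $q\le1/100$.

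**Setup.** Count every node of even degree as its own neighbor. Then MM is the majority rule without ties. Call the non-leaves *inner*. Since $n\ge3$, the neighbor of every leaf is inner. Let an inner node $v$ have $\ell(v)$ leaf neighbors and $c(v)$ inner neighbors, possibly including itself. The number $d^*(v):=\ell(v)+c(v)$ is odd and at least three. Call $v$ *heavy* if $c(v)\le2\ell(v)$. Every heavy node has a leaf.

Make an even copy $v^0$ and an odd copy $v^1$ of each inner node $v$, both inheriting $\ell$ and $c$. Connect $v^i$ to $u^{1-i}$ whenever $u$ is an inner neighbor of $v$. A copy $z$ then has degree $c(z)$.

Let $S$ consist of the even copies of the initially white heavy nodes. Let $M$ consist of the copies $v^i\notin S$ such that $v$ is white in some round $t\ge1$ of parity $i$, and let $\tau(v^i)$ be the first such round. Since leaves copy their neighbors, for every $t\ge2$ we have
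$$w_t+w_{t+1}\le\sum_{z\in S\cup M}(1+\ell(z)).\tag{4}$$

For a copy $z$, define:

- $s(z)$, its number of neighbors in $S$;
- $a(z)$, its number of neighbors that are even copies of heavy nodes;
- $r(z)$, its number of neighbors outside $S\cup M$;
- $e(z)$, for $z\in M$, its number of neighbors in $M$ with smaller $\tau$.

**Counting Edges.** We claim that every $z\in M$ satisfies
$$1+\ell\le2s+2e-c+\begin{cases}1+\ell+c&\text{if }\tau=1,\\4e&\text{if }\tau=2,\\0&\text{if }\tau\ge3.\end{cases}\tag{5}$$
This is trivial for $\tau=1$. Let $\tau\ge2$, and let $z$ be a copy of $v$. At most $s+e$ inner neighbors of $v$ are white in round $\tau-1$. If $v$ is blue in round $\tau-2$, its leaves are blue in round $\tau-1$. Then $2(s+e)\ge c+\ell+1$, which gives (5). Otherwise, the minimality of $\tau$ implies that $\tau=2$ and $v$ is initially white. In this case $s=0$, and $v$ is not heavy because $z\notin S$. So $2e\ge c-\ell+1>\ell$, and $1+\ell\le2e-c+2\ell\le2e-c+4e$.

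Let $X$ be the sum of $5d^*(v)+1$ over the inner nodes that are white in round 1. The last terms in (5) sum to at most $X$, because $\sum_{\tau=2}e\le\sum_{\tau=1}c$. Adjacent copies in $M$ have different values of $\tau$, so $\sum_M2e=\sum_M(c-s-r)$. Summing (5) over $M$ thus gives
$$\sum_M(1+\ell+r-s)\le X.$$
Each edge counted by $\sum_M(a-s)$ ends either outside $S\cup M$ or at a copy in $M$ of a heavy node. Hence $\sum_M(a-s)\le\sum_M(r+2\ell)$. Combining the two inequalities, we obtain
$$\sum_M(4+2\ell+a-5s)\le4X.\tag{6}$$

Let $S'$ be the set of copies with $\ell=0$ and $a=s=1$. These copies are odd, and their terms in (6) vanish. Every other copy with $s\le1$ has a term of at least $1+\ell$. A copy with $s\ge2$ is odd and has a term of at least $1+\ell-\max(5s-a,0)$. Let $Y$ be the sum of $\max(5s-a,0)$ over all odd copies with $s\ge2$. Then (4) and (6) give
$$w_t+w_{t+1}\le\sum_{z\in S\cup S'}(1+\ell(z))+4X+Y.\tag{7}$$

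**Taking Expectations.** The even copy of a heavy node lies in $S$ w.p. $q$. The odd copy of an inner node without leaves lies in $S'$ w.p. at most $q$. The heavy nodes, their leaves, and the inner nodes without leaves are disjoint. So the sum in (7) has expectation at most $qn$.

An inner node with $d^*=2j-1$ is white in round 1 w.p. at most $\binom{2j-1}{j}q^j\le4^{j-1}q^j$. For $j\ge2$, we have $(10j-4)4^{j-1}q^j\le64q^2$. Hence $\mathbb E[X]\le64q^2n$.

For an odd copy, $s$ is binomial with parameters $a$ and $q$. If $a<5j$, then $\mathbb P[s=j]\le\binom ajq^j\le(14q)^j$. Hence
$$\mathbb E[Y]\le n\sum_{j\ge2}5j(14q)^j\le2500q^2n.$$

Altogether, $\mathbb E[w_t+w_{t+1}]\le(q+2800q^2)n$ for all $t\ge2$. Dividing by $2n$ and averaging over $t$ completes the proof. ∎
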